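# Leontief substitution flow problems with bounded gain

Claude

*Autonomous unpublished manuscript*

Jeroslow, Martin, Rardin and Wang showed that a Leontief substitution flow problem can be solved in strongly polynomial time if no directed cycle has gain above 1. We show that if no gain exceeds $K\ge 2$, a number of arithmetic operations polynomial in the dimensions and in $\log K$ suffices, for arbitrary real data. Strong polynomiality thus extends to exponentially large gains. This follows from a theorem whose hypothesis concerns a single optimal basis: each strong component of that basis should split into well conditioned blocks when a fixed number of vertices is deleted. The theorem also covers generalized networks with nonnegative demands. It solves a discounted Markov decision problem in a number of operations polynomial in the dimensions and in $\log(1/\delta)$, whatever the costs and discount factors, provided each communicating class of some optimal policy has a bounded number of eigenvalues within distance $\delta$ of 1.

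*Key words:* Leontief matrices, directed hypergraphs, strongly polynomial algorithms, parametric search, Markov decision processes.

## Introduction

A *Leontief substitution flow problem* is a linear program $\min\{cx \mid Ax=b,\ x\ge0\}$ in which $b\ge 0$ and no column of $A$ has two positive entries. The theory of these programs goes back to Dantzig (1955) and Veinott (1968). They include shortest path problems, discrete dynamic programs and discounted Markov decision problems. To our knowledge, no strongly polynomial algorithm is known for the whole class.

Three subclasses have such algorithms, for apparently different reasons. Jeroslow, Martin, Rardin and Wang (1992) view the columns as hyperarcs and treat the *gainfree* case, where every directed cycle has gain at most 1. Basic solutions are then acyclic and value iteration is finite. See also Erickson (1988) and Kimura and Makino (2023). Adler and Cosares (1991), building on Megiddo (1983), allow arbitrary gains but only two nonzeros per column. This covers deterministic Markov decision problems, on which see Post and Ye (2015). Ye (2005, 2011) treats general Markov decision problems with a fixed discount factor $\gamma$. The dependence in the first of these papers is on $\log(1/(1-\gamma))$.

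Other bounds depend on conditioning. Those of Tardos (1986) and Vavasis and Ye (1996) involve all bases of $A$. Akian and Gaubert (2013) and Scherrer (2016) replace the discount factor by spectral radii, passage times or stationary frequencies. Their parameters must be controlled for all policies, and they enter polynomially. Chubanov (2015) needs a condition on optimal solutions only, but it concerns the magnitudes of their nonzero components. A single cycle with gain slightly above 1 can make these magnitudes arbitrarily large, and can make value iteration infinite.

This paper extends the gainfree theorem to cycles that do gain. If all gains are at most $K\ge2$, Theorem 5.1 solves the problem in a number of operations polynomial in the dimensions and $\log K$. Hyperarcs may have any number of tails, and gains may be arbitrarily close to 1 or to 0.

The underlying result, Theorem 4.3, is more general and includes all three subclasses above. Call a basis $(k,T)$-*anchored* if, after at most $k$ vertices are deleted from each strong component, the irreducible blocks that remain have inverses of norm at most $T$. For fixed $k$, the existence of one such optimal basis makes the problem solvable in a number of operations polynomial in the dimensions and $\log T$. Nothing is assumed about other bases, and the inverse of the optimal basis may be arbitrarily large. For Markov decision problems, the discount factor in Ye's bound is thereby replaced by the spectral gap of one optimal policy (Corollary 5.2).

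Three known ideas enter the proof. The induction along the components of a basis follows Lemma 3.2 of Jeroslow et al. Solving a rounded problem in order to rule out a column is due to Tardos (1986), and Ye (2011) rules out actions in a similar way. Deleted vertices are handled by the parametric search of Megiddo (1979), in the multidimensional form of Norton, Plotkin and Tardos (1992) and Cohen and Megiddo (1993). Parametric search ordinarily requires an exact algorithm for the subproblem, and our subproblems may be as hard as the general problem. The new step is to ask only for flows that are at least as cheap, vertex by vertex, as those of every well conditioned basis. Section 3 computes such flows, and Section 4 shows that they suffice.

## 1. Hypergraph setting

Let $V$ be the set of $m$ rows, or *vertices*, and $H$ the set of columns, or *hyperarcs*. Let $n\ge2$ bound both $m$ and $|H|$. Write $\mathbf 1_v$ for a unit vector and $\mathbf 1$ for the vector of ones. After scaling, column $e$ is $\mathbf 1_{h(e)}-a_e$, where $h(e)$ is the *head* and $a_e\ge0$ is the vector of *tail weights*. The problem and its dual constraints are

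$$\min\Big\{cx \;\Big|\; \sum_{e\in H}x_e(\mathbf 1_{h(e)}-a_e)=b,\ x\ge0\Big\}, \tag{1}$$

$$u_{h(e)}\le c_e+a_eu\quad\text{for all } e\in H. \tag{2}$$

A *source* hyperarc has $a_e=0$. We allow a head to be among its own tails. A *sink* hyperarc, that is, a column $-a\le0$, is then represented by any head $h$ and the weights $a+\mathbf 1_h$.

Gains are defined as in Jeroslow et al. Sinks are ignored, and every other column is scaled so that its positive entry is 1, its tails being its negative entries. A directed cycle passes through each of its hyperarcs from a tail to the head. Its *gain* is the reciprocal of the product of the tail weights used.

A *$v$-flow* is an $x\ge0$ with $Ax=\mathbf 1_v$, and its *size* is $\sum_e x_e$. A *circulation* is an $x\ge 0$ with $Ax=0$. A *policy* $\pi$ selects one hyperarc $\pi(v)$ with head $v$ for every $v$. Let $P_\pi$ have rows $a_{\pi(v)}$. The policy is *feasible* if $P_\pi$ has spectral radius below 1. In that case $(I-P_\pi)^{-1}=\sum_{t\ge0}P_\pi^t\ge0$, and row $v$ of this matrix defines a $v$-flow $x^{\pi,v}$. The costs and sizes of these flows are the entries of

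$$u^\pi=(I-P_\pi)^{-1}c_\pi,\qquad \tau^\pi=(I-P_\pi)^{-1}\mathbf 1 .$$

Nonnegativity of the inverse gives

$$y\le c_\pi+P_\pi y\ \Rightarrow\ y\le u^\pi,\qquad y\ge c_\pi+P_\pi y\ \Rightarrow\ y\ge u^\pi. \tag{3}$$

A feasible policy is *optimal* if $u^\pi$ satisfies (2). By weak duality, every $v$-flow then costs at least $u^\pi_v$. The following fact is classical.

**Lemma 1.1.** *If some policy is feasible, then there is either a circulation of negative cost or an optimal policy. For rational data one of the two can be found in polynomial time.*

**Proof.** Problem (1) is feasible for $b=\mathbf 1$. Apply the algorithm of Khachiyan (1979) in the rational case. If the problem is unbounded, there is a negative circulation. Otherwise an optimal basic solution has a positive hyperarc into each vertex, so it is a nondegenerate solution supported on a policy $\pi$. From $x>0$ and $x-xP_\pi=\mathbf 1$ we see that $\pi$ is feasible. Complementary slackness shows that it is optimal. □

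A *plan* is a family $(x^v)_{v\in V}$ in which $x^v$ is a $v$-flow. It *dominates* a feasible policy $\sigma$ if $cx^v\le u^\sigma_v$ for all $v$.

A known $j$-flow $x^j$ can be used in two ways. It can be added as a source hyperarc into $j$ with cost $cx^j$. It can also *prepay* a tail $j$ of a hyperarc $e$: the tail is removed and $a_{ej}\,cx^j$ is added to $c_e$. Flows of a system derived in these ways expand to flows of the original system with the same cost. We perform this expansion without further mention.

We count arithmetic operations and comparisons on real numbers. An algorithm is *linear in the costs* if its numbers are of two kinds. *Plain* numbers are computed from the tail weights and constants, with no restriction. *Cost numbers* are obtained from the costs by additions and multiplications by plain numbers. Cost numbers influence the rest of the computation only through tests of their signs. All flows output by our algorithms are plain.

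## 2. Structure of feasible policies

The *strong components* of a nonnegative matrix $P$ are those of the digraph with an arc $(i,j)$ whenever $P_{ij}>0$. Write $P_C$ for the principal submatrix on $C$. Let $k\ge0$ and $T\ge2$.

We call $P$ *$(k,T)$-anchored* if every strong component $C$ contains a set $W$ of at most $k$ *anchors* such that

$$\sum_{t\ge0}P_D^{\,t}\,\mathbf 1\le T\mathbf 1\quad\text{for every strong component } D \text{ of } P_{C\setminus W}. \tag{4}$$

A policy $\pi$ is $(k,T)$-anchored if it is feasible and $P_\pi$ is $(k,T)$-anchored. Entries outside the blocks $P_D$ are unrestricted. The property passes from $P$ to any $P'$ with $0\le P'\le P$, since components can only split and the sums in (4) can only decrease.

The value of $T$ depends on the units used at the vertices. A bound on the gains supplies suitable units.

**Lemma 2.1.** *If every directed cycle has gain at most $K\ge2$, then in a number of operations polynomial in $n$ the rows and columns can be scaled so that all nonzero tail weights of non-sink hyperarcs are at least $1/K$.*

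**Proof.** For each such weight, give the arc from $j$ to $h(e)$ the multiplicative length $Ka_{ej}$. Every cycle has product at least 1. The Bellman–Ford method, with products in place of sums, therefore finds $d>0$ with $d_{h(e)}\le Ka_{ej}d_j$ on all these arcs. Multiply row $v$ by $d_v$, and divide column $e$ and its cost by $d_{h(e)}$. The new weights are $a_{ej}d_j/d_{h(e)}$. □

**Theorem 2.2.** *If all nonzero tail weights of non-sink hyperarcs are at least $1/K$, where $K\ge2$, then every feasible policy is $(1,mK^{3m})$-anchored.*

**Proof.** Let $P$ be the matrix of a feasible policy. The policy contains no sink, since a sink gives a diagonal entry of at least 1. Let $C$ be a strong component, choose any $r\in C$, and put $D=C\setminus\{r\}$.

The vector $z=(I-P_C)^{-1}\mathbf 1$ is positive and satisfies $P_Cz\le z$. Hence $z_j\le Kz_i$ whenever $P_{ij}>0$ within $C$, and all ratios $z_i/z_j$ are at most $K^m$. The matrix $R_{ij}=P_{ij}z_j/z_i$ on $C$ is substochastic. In the corresponding Markov chain, a simple path from $i$ to $r$ has probability at least $K^{-m}z_r/z_i\ge K^{-2m}$. Thus $R_D^{\,m}\mathbf 1\le(1-K^{-2m})\mathbf 1$, and

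$$\sum_tR_D^{\,t}\mathbf 1\le mK^{2m}\mathbf 1 .$$

Finally, $P_D^{\,t}\le K^mR_D^{\,t}$ for every $t$. This proves the bound for $D$, and so for each of its strong components. □

For substochastic matrices, the number of anchors can be read from the spectrum.

**Lemma 2.3.** *Let $\Pi$ be substochastic of order $m$, and let $0<\delta\le1$. Suppose that for each strong component $C$, at most $k$ eigenvalues $\zeta$ of $\Pi_C$, counted with multiplicity, satisfy $|1-\zeta|<\delta$. Then $\Pi$ is $(k,m(4/\delta)^m)$-anchored.*

**Proof.** Let $\Pi_C$ have $j\le k$ such eigenvalues. Factor $\det(sI+I-\Pi_C)=f(s)g(s)$, where the monic polynomial $f$ of degree $j$ collects these eigenvalues. Every $1-\zeta$ has nonnegative real part. Pairing conjugates therefore shows that $f$ and $g$ have nonnegative coefficients. The coefficient of $s^j$ in $fg$ is consequently at least $g(0)\ge\delta^m$.

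That coefficient is the sum of $\det(I-\Pi_{C\setminus W})$ over the sets $W\subseteq C$ of size $j$. Some term is at least $(\delta/2)^m$. For this $W$, the substochastic matrix $\Pi_{C\setminus W}$ does not have eigenvalue 1, so its spectral radius is below 1. The rows of $I-\Pi_{C\setminus W}$ have $\ell_1$-norm at most 2, so its cofactors are at most $2^m$ in absolute value. Cramer's rule gives (4). □

## 3. Dominating the policies that need no anchors

In this section every vertex is assumed to have a source hyperarc. Negative circulations are allowed.

We first dominate at a single vertex, which the algorithm is free to choose. Until Theorem 3.3, assume that $T$ is a power of 2 and that $\sum_ja_{ej}\le T$ for all $e$. Put

$$S_t=8^tT,\qquad S=S_{n+1},\qquad \varepsilon=S^{-5},\qquad \eta=S^{-8}.$$

The method charges a decreasing penalty for each unit of flow. If the optimal flows stay small, rounding does no harm. If one becomes large, it must be cheap, because it remains competitive despite its penalty.

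**Penalty Algorithm.**

*Step 1.* Initialize: let $\pi_0$ consist of source hyperarcs, and set $t\leftarrow0$.

*Step 2.* Price: let $u=u^{\pi_t}$ and $\mu_t=\max_e(u_{h(e)}-c_e-a_eu)\ge0$. If $\mu_t=0$, return any vertex $v$ and the flow $x^{\pi_t,v}$. Otherwise define

$$\bar c_e=(c_e+a_eu-u_{h(e)})/\mu_t\ \ge-1 .$$

*Step 3.* Round: omit the hyperarcs with $\bar c_e>(T+1)S$. For the others, round $\bar c_e$ up to a multiple $\tilde c_e$ of $\eta$, and round each $a_{ej}$ down to a multiple $\tilde a_{ej}$ of $\eta$.

*Step 4.* Penalize: for $\theta=2,1,\frac12,\ldots,\varepsilon$, apply Lemma 1.1 to the rounded system with costs $\tilde c_e+\theta$. Call $\theta$ *light* if the result is an optimal policy whose $m$ flows in the rounded system all have size at most $4S_t$. If every $\theta$ is light, let $\pi_{t+1}$ be the policy found for $\theta=\varepsilon$, increase $t$, and go to Step 2.

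*Step 5.* Exit: take $\theta$ light with $\theta/2$ not light. Let $y$ be the vector of optimal values for $\theta$. Find a vertex $v$ and a $v$-flow $x$ of the rounded system with

$$\sum_ex_e=4S_t,\qquad \sum_e(\tilde c_e+\theta/2)x_e\le y_v. \tag{5}$$

With $d=\sum_ex_e(a_e-\tilde a_e)$, return $v$ and $x+\sum_jd_jx^{\pi_t,j}$.

The quotients $\bar c_e$ are never formed. Their rounded values are found by binary search, comparing $c_e+a_eu-u_{h(e)}$ with plain multiples of $\mu_t$. The algorithm is therefore linear in the costs. Tail weights are also rounded by binary search. The rounded programs have bit length polynomial in $n$ and $\log T$, so one iteration takes polynomially many operations in these parameters.

In iteration $t$, every $v$-flow $x$ satisfies $cx=u_v+\mu_t\bar cx$. For a feasible policy $\sigma$ put $w^\sigma=(u^\sigma-u)/\mu_t$. For any vector $y$, the slacks $q_e=\bar c_e+a_ey-y_{h(e)}$ satisfy

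$$w^\sigma-y=(I-P_\sigma)^{-1}q_\sigma. \tag{6}$$

**Lemma 3.1.** *Let $t\le n$, and let $\pi_t$ be feasible with $\tau^{\pi_t}\le S_t\mathbf 1$. Then $\theta=2$ is light. If $\theta$ is light, with policy $\pi'$ and value vector $y$, then:*

(i) $-S\le y_v\le\theta S_t\le S$ *for all $v$.*

(ii) $q_e\ge-2\theta$ *for all $e\in H$, and $q_e\le0$ for the hyperarcs of $\pi'$.*

(iii) *$\pi'$ is feasible in the unrounded system, and $\tau^{\pi'}\le S_{t+1}\mathbf 1$.*

**Proof.** The hyperarcs of $\pi_t$ are retained and have $\tilde c_e=0$. Weights are rounded down, so $\pi_t$ remains feasible and its flows have size at most $S_t$. Thus Lemma 1.1 applies, and optimal values are at most $\theta S_t$. For $\theta=2$ all costs are at least 1, so optimal flows exist and have size at most $2S_t$. For any light $\theta$, costs are at least $-1$, so $y_v\ge-4S_t$. This proves (i).

For a retained hyperarc, rounding changes $\bar c_e+a_ey$ by at most $\eta(1+mS)\le\varepsilon\le\theta$. The quantity $\tilde c_e+\theta+\tilde a_ey-y_{h(e)}$ is nonnegative, and it is zero on $\pi'$. This gives (ii) for retained hyperarcs. An omitted one has $q_e>0$ by (i).

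Let $\tilde\tau$ be the size vector of $\pi'$ in the rounded system. Then $\tilde\tau>0$ and

$$(I-P_{\pi'})\tilde\tau\ge(1-4\eta mS_t)\mathbf 1\ge\tfrac12\mathbf 1 .$$

Hence $\pi'$ is feasible and $\tau^{\pi'}\le2\tilde\tau\le 8S_t\mathbf 1$. □

**Lemma 3.2.** *The Penalty Algorithm stops with $t\le n$. It returns a vertex $v$ and a $v$-flow whose cost is at most $u^\sigma_v$ for every feasible policy $\sigma$ with $\tau^\sigma\le T\mathbf 1$.*

**Proof.** By induction, Lemma 3.1 applies in every iteration $t\le n$. An exit at Step 2 is correct because $\pi_t$ is then optimal.

Consider Step 5. For each $v$, the optimal $v$-flow for penalty $\theta$ has size at most $4S_t$, and it costs at most $y_v$ under penalty $\theta/2$. If penalty $\theta/2$ produced a negative circulation, add a suitable multiple of that circulation. Otherwise some optimal $v$-flow for $\theta/2$ has size above $4S_t$, and we take a convex combination of the two $v$-flows. Either way we obtain (5).

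In the unrounded system $Ax=\mathbf 1_v-d$ with $d\ge0$, so the returned vector is a $v$-flow. The added flows have $\bar c$-cost zero. By (5), (6) and Lemma 3.1(ii),

$$\bar cx\le\tilde cx\le y_v-2\theta S_t\le y_v-2\theta\tau^\sigma_v\le w^\sigma_v .$$

This is the required cost bound.

Now suppose that none of the iterations $0,\ldots,n$ stops. Fix one of them, $t$, and let $y$ and $q$ belong to $\theta=\varepsilon$. By (6) and Lemma 3.1,

$$-2\varepsilon S\,\mathbf 1\le w^{\pi_{t+1}}-y\le0. \tag{7}$$

Together with $q\ge-2\varepsilon$ and $\|y\|_\infty\le S$, this yields

$$\mu_{t+1}\le4\varepsilon ST\mu_t\le\mu_t/2,\qquad \|u^{\pi_{t+1}}-u^{\pi_t}\|_\infty\le2S\mu_t .$$

These estimates hold in every iteration. The values of all policies after $\pi_{t+1}$ therefore differ from $u^{\pi_{t+1}}$ by at most $4S\mu_{t+1}$. In the normalization of iteration $t$,

$$\|w^{\pi_s}-y\|_\infty\le2\varepsilon S+16\varepsilon S^2T\le18\varepsilon S^2T\quad\text{for } t<s\le n+1 .$$

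By (6), every hyperarc of such a $\pi_s$ has

$$q_e\le18(T+1)\varepsilon S^2T<1/(2S). \tag{8}$$

On the other hand, some hyperarc $e$ has $\bar c_e=-1$. Lemma 3.1 gives $y_{h(e)}\le-1+T\varepsilon S+2\varepsilon\le-\frac12$. Since $w^{\pi_t}=0$, equation (6) gives $-y=(I-P_{\pi_t})^{-1}q_{\pi_t}$. Hence some hyperarc of $\pi_t$ has slack at least $1/(2S)$. By (8) it occurs in none of $\pi_{t+1},\ldots,\pi_{n+1}$. We obtain $n+1$ distinct hyperarcs, which is impossible. □

**Theorem 3.3.** *Suppose every vertex has a source hyperarc. For arbitrary tail weights and any $T\ge2$, a plan dominating all $(0,T)$-anchored policies can be computed in $(n\log T)^{O(1)}$ operations, by an algorithm linear in the costs.*

**Proof.** First keep the assumptions of the Penalty Algorithm. Run it, prepay all tails at the returned vertex $v$ with the returned flow, and delete $v$ and the hyperarcs into it. Let $\sigma$ be feasible with $\tau^\sigma\le T\mathbf 1$. Its restriction to the remaining vertices is feasible and obeys the same size bound. By (3) its values have not increased. After $m$ repetitions we have a plan dominating all such $\sigma$. Call this procedure a *sweep* with parameter $T$.

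For the general case, start with the plan of source hyperarcs and perform $m$ rounds. In each round:

- form a system from the original one by adding the current flows as sources and prepaying every tail of weight above $T$;
- perform a sweep whose parameter is the least power of 2 that is at least $2mT^2$;
- keep, at each vertex, the cheaper of the old and new flows.

The weights of each hyperarc now sum to at most $mT$, so the sweep is applicable.

Let $\sigma$ be $(0,T)$-anchored, with matrix $P$. Order its strong components so that the tails of each component lie in it or in earlier ones. We claim that after round $l$ the current costs $u_v=cx^v$ satisfy $u_v\le u_v^\sigma$ on the first $l$ components.

Let $D$ be component $l$. In round $l$, consider the policy $\sigma'$ that follows $\sigma$ on $D$ and uses the added sources elsewhere. The entries of $P_D$ are at most $T$ by (4), so none was prepaid. Thus $\sigma'$ is feasible and its flows have size at most $T(1+mT)\le2mT^2$. Its values on $D$ are

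$$(I-P_D)^{-1}\Big(c_{\sigma(i)}+\sum_{j\notin D}P_{ij}u_j\Big)_{i\in D}. \tag{9}$$

By induction these are at most the values of $\sigma$. The sweep dominates $\sigma'$, which proves the claim. □

## 4. Algorithms for anchored policies

We now search for the values at the anchors, using Theorem 3.3 in place of an exact solver.

**Lemma 4.1.** *Suppose every vertex has a source hyperarc, and let $W$ be a given set of $k\ge1$ vertices. There is an algorithm, linear in the costs, that computes a plan in $(n\log T)^{O(k^2)}$ operations. If (2) is feasible, this plan dominates every feasible policy $\sigma$ for which $(P_\sigma)_{V\setminus W}$ is $(0,T)$-anchored.*

**Proof.** For $\lambda\in\mathbb R^W$, form a system $G(\lambda)$ by removing all tails in $W$ and adding $\sum_{j\in W}a_{ej}\lambda_j$ to each $c_e$. A $v$-flow $x$ of $G(\lambda)$ acts in the original system as a *composite hyperarc*. Its head is $v$, its cost is $cx$, and its tail weights $\beta(x)=\sum_ex_e\,a_e|_W$ lie in $W$. Its cost in $G(\lambda)$ is $cx+\beta(x)\lambda$.

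Let $\sigma$ be as in the statement. It is $(0,T)$-anchored in $G(\lambda)$. Denote its value vector there by $f(\lambda)$. This function is nondecreasing, and $f(u^\sigma|_W)=u^\sigma$.

*The test.* Fix $i\in W$. Given $\lambda$, apply Theorem 3.3 to $G(\lambda)$, and check whether the resulting flows satisfy

$$\lambda_v\le cx^v+\beta(x^v)\lambda\quad\text{for all } v\in W. \tag{10}$$

If the inequality for some $v$ fails, output the direction $g_0=\beta(x^v)-\mathbf 1_v$. If all hold, output $g_0=\mathbf 1_i$. In the second case $\lambda\le f(\lambda)|_W$. Then $f(\lambda)\le c_\sigma+P_\sigma f(\lambda)$, and (3) gives

$$\lambda\le u^\sigma|_W. \tag{11}$$

The test is linear in $(c,\lambda)$. Let $N=(n\log T)^{O(1)}$ bound its operation count.

*The search.* For a nonempty affine subspace $F\subseteq\mathbb R^W$, the procedure $\mathrm{Search}(F)$ returns a linear functional that is constant on $F$. It simulates the test on an undetermined point of a nonempty, relatively open polyhedron $Z\subseteq F$. Initially $Z=F$.

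Each sign test concerns an affine function $\ell(\lambda)$. If $\ell$ has constant sign on $Z$, including the sign zero, the simulation uses that sign. Otherwise $\ell$ takes both strict signs on $Z$. In that case put $F'=\{\lambda\in F\mid\ell(\lambda)=0\}$ and compute $g'=\mathrm{Search}(F')$. If $g'$ is constant on $F$, return $g'$ at once. If not, intersect $Z$ with the open side of $F'$ on which $g'$ is larger than on $F'$. The new $Z$ is nonempty and determines the sign of $\ell$.

When the simulation ends, the test gives the same flows and the same $g_0$ throughout $Z$. Record the $k$ composite hyperarcs in (10). Let $(F_l,g_l)$, $l\ge1$, be the pairs used to cut $Z$. If $g_0$ is unbounded above on $Z$, abandon the whole search for this $i$. Otherwise maximize $g_0$ over the closure of $Z$. Duality gives a maximizer $\hat\lambda$ and multipliers $\alpha_l\ge0$ such that

$$g=g_0+\sum_{l\ge1}\alpha_lg_l$$

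is constant on $F$, and $\hat\lambda\in F_l$ whenever $\alpha_l>0$. Return $g$.

Run $\mathrm{Search}(\mathbb R^W)$ once for each $i\in W$.

*The recorded hyperarcs suffice.* Suppose $\lambda^\circ$ satisfies the dual inequality of every recorded hyperarc. We show that $\lambda^\circ\le u^\sigma|_W$.

Assume that $\lambda_i^\circ>u_i^\sigma$, and consider the search for this $i$. At the end of each simulation,

$$g_0(\lambda^\circ-\lambda)>0\quad\text{for all }\lambda\in Z. \tag{12}$$

When (10) holds, this follows from (11). When (10) fails, $\lambda$ violates a recorded inequality that $\lambda^\circ$ satisfies, and subtraction gives (12). In particular, the search is never abandoned.

We prove by induction on $\dim F$ that the returned functional satisfies $g(\lambda^\circ-\lambda)>0$ for $\lambda\in F$. For an early return this is inherited from $F'$. For a final return it is enough to evaluate at $\hat\lambda$. There the term of $g_0$ is nonnegative by (12), and each term with $\alpha_l>0$ is positive by induction. If there is no such term, then $g=g_0$ is constant on $F$ and (12) applies directly. This last case includes $\dim F=0$.

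For $F=\mathbb R^W$ the returned functional is zero, which is a contradiction.

*The plan.* Consider the system on $W$ formed by the recorded hyperarcs and the sources into $W$. Its circulations expand to circulations of the original system. So if (2) is feasible, it has an optimal policy by Lemma 1.1. Look for one by enumeration, and return the plan of sources if none exists.

The value vector $\lambda^\circ$ of this policy satisfies all recorded inequalities, so $\lambda^\circ\le u^\sigma|_W$. Its flows expand to $v$-flows of cost $\lambda_v^\circ$ for $v\in W$. Apply Theorem 3.3 to $G(\lambda^\circ)$, and use these flows to prepay the tails in $W$. The resulting plan costs at most $f(\lambda^\circ)\le u^\sigma$.

*Operation count.* The recursion has depth at most $k$ and branching at most $N$. Each auxiliary linear program has at most $k$ variables and $O(N)$ constraints. It can be solved by enumerating subsets of at most $k+1$ constraints. Only the constant terms of these programs are cost numbers, so linearity is preserved and the $\alpha_l$ are plain. The searches take $N^{O(k)}$ operations, and the final enumeration takes $N^{O(k^2)}$. □

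**Theorem 4.2.** *Suppose every vertex has a source hyperarc. Given $k$ and $T$, an algorithm linear in the costs computes a plan in $(n\log T)^{O(k^2+1)}$ operations. If (2) is feasible, the plan dominates every $(k,T)$-anchored policy. For fixed $k$ and rational data, all numbers have length polynomial in the input length and $\log T$.*

**Proof.** Start with the plan of sources and perform $m$ rounds. In each round, add the current flows to the original system as sources. Apply Lemma 4.1 for every $W$ with $1\le|W|\le k$, and Theorem 3.3 for $W=\emptyset$. Keep the cheapest flow found so far at each vertex.

Let $\sigma$ be $(k,T)$-anchored, and order its strong components as in Theorem 3.3. In round $l$, take the policy that follows $\sigma$ on component $l$ and uses the added sources elsewhere. This policy is dominated in the call where $W$ is the anchor set of that component. Its values on the component are given by (9). By induction, after round $l$ the plan dominates $\sigma$ on the first $l$ components.

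It remains to bound the lengths. Every system passed to the Penalty Algorithm has tail weights that are input numbers or zero. Its plain numbers come from these weights and the rounded data, by linear algebra and linear programming, and so have polynomial length. Each of the at most $k$ levels of Search, and the final enumeration, multiplies lengths by a factor bounded in terms of $k$. Flows from earlier rounds enter later calls only through costs, so this growth does not compound between rounds.

Cost numbers and expanded flows are formed by polynomially many additions and multiplications by these plain numbers. The product of all denominators used is a common denominator. The logarithms of the magnitudes increase by only a polynomial amount in each step. These numbers therefore have polynomial length as well. □

We can now remove the assumption on sources.

**Theorem 4.3.** *Fix $k$. Suppose a Leontief substitution flow problem has an optimal policy that is $(k,T)$-anchored. Then optimal primal and dual solutions, for any $b\ge0$, can be computed in a number of operations polynomial in $n$ and $\log T$. Neither $T$, the policy nor its anchors need be known. The algorithm is strongly polynomial on any class of such problems where $\log T$ is polynomially bounded in $n$.*

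**Proof.** Add an artificial source of cost $M$ at every vertex. Represent cost numbers as $pM+p'$, and test their signs lexicographically. By linearity, this reproduces the run of Theorem 4.2 for all sufficiently large real $M$, with one and the same plan.

Let $\sigma$ be the policy in the hypothesis. For large $M$, the vector $u^\sigma$ is still dual feasible. The plan therefore costs exactly $u^\sigma$, by domination and weak duality. Its cost does not depend on $M$, so it uses no artificial source. Hence $\sum_vb_vx^v$ and $u=(cx^v)_v$ are optimal.

If $T$ is unknown, try $2,4,16,\ldots$, squaring each time. Stop when the plan uses no artificial source and its cost vector satisfies (2). These conditions certify optimality, and they hold at the latest for a trial value at most $T^2$. □

Table 1 lists the cases discussed in the next section.

**Table 1.** Anchors for classes of Leontief substitution flow problems

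| Condition | $k$ | $T$ | Source of the polynomial bound |
|---|---|---|---|
| Gainfree | 0 | 2 | Jeroslow et al. (1992) |
| Two nonzeros per column | 1 | 2 | Adler and Cosares (1991) |
| Markov decisions, discount factor $\gamma$ | 0 | $2/(1-\gamma)$ | Ye (2005) |
| Gains at most $K$, after scaling | 1 | $mK^{3m}$ | Theorem 5.1 |
| Markov decisions, at most $k$ eigenvalues within $\delta$ of 1 in each class of one optimal policy | $k$ | $m(4/\delta)^m$ | Corollary 5.2 |

## 5. Applications

### 5.1. Flows with bounded gain

A bound on the gains controls every feasible policy. We can therefore also recognize infeasible and unbounded problems.

**Theorem 5.1.** *Suppose every directed cycle of a Leontief substitution flow problem has gain at most $K\ge2$. In a number of operations polynomial in $n$ and $\log K$, one can decide whether the problem is infeasible, unbounded or solvable, and find optimal primal and dual solutions in the last case. The bound $K$ need not be given. The algorithm is strongly polynomial on any class where $\log K$ is polynomially bounded in $n$.*

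**Proof.** Try the scaling of Lemma 2.1 with $K'=2,4,16,\ldots$. It succeeds for some $K'\le K^2$. Add artificial sources of symbolic cost $M$. By Theorem 2.2, every feasible policy of the enlarged system is $(1,m(K')^{3m})$-anchored. Apply Theorem 4.2, and let $u(M)$ be the cost vector of the plan.

If the original constraints (2) are feasible, so are the enlarged ones for large $M$. The enlarged system then has an optimal policy. The plan dominates it, so $u(M)$ is its value vector. Thus the original dual is feasible if and only if $u(M)$ satisfies the enlarged dual constraints for large $M$, and this can be checked.

Suppose it does. Then $x=\sum_vb_vx^v$ is optimal in the enlarged problem for all large $M$. If $x$ uses no artificial source, it is optimal in the original problem. A dual optimum is $u(M)$, for any $M$ large enough to satisfy the finitely many inequalities (2). If $x$ does use an artificial source, the optimal value tends to infinity with $M$, so the original problem is infeasible.

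If the dual is infeasible, the primal is infeasible or unbounded. A second run with $c=0$ distinguishes these cases. □

The same computation decides the feasibility of the system of Horn inequalities (2) under the gain bound. No upper bound on the tail weights is needed, and no lower bound on basis determinants.

### 5.2. Markov decision problems

Let $V$ be a set of states, each with at least one action. Action $e$ at state $h(e)$ has a cost $c_e$, a transition distribution $p_e$ and its own discount factor $0\le\gamma_e<1$. With $a_e=\gamma_ep_e$, every policy is feasible and (2) is the system of Bellman inequalities. Optimal policies in the sense of Section 1 are the usual ones.

**Corollary 5.2.** *Fix $k$. Let $\Pi$ be the undiscounted transition matrix of some optimal policy.*

(i) *Suppose each communicating class $C$ of $\Pi$ contains a set $W$ of at most $k$ states such that, from every state of $C$, the expected time to reach $W$ or leave $C$ is at most $T$, where $T\ge2$. Then an optimal policy can be found in a number of operations polynomial in $n$ and $\log T$.*

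(ii) *Suppose each block $\Pi_C$ has at most $k$ eigenvalues, counted with multiplicity, at distance less than $\delta$ from 1, where $0<\delta\le\frac12$. Then an optimal policy can be found in a number of operations polynomial in $n$ and $\log(1/\delta)$.*

*The bounds have no other dependence on the costs, probabilities or discount factors. The algorithm is not given $\Pi$, $T$ or $\delta$.*

**Proof.** The expected times in (i) are the entries of $\sum_t\Pi_{C\setminus W}^{\,t}\mathbf 1$, so $\Pi$ is $(k,T)$-anchored. In (ii) use Lemma 2.3. The optimal policy $\sigma$ has $P_\sigma\le\Pi$, and is therefore anchored with the same parameters. Theorem 4.3 gives the optimal values. Choose at each state an action for which (2) is tight. □

For $k=1$ and an irreducible $\Pi$, part (ii) asks only that the eigenvalues other than the Perron root keep distance $\delta$ from 1. The algorithm is strongly polynomial even when this distance is exponentially small in $n$. Transition probabilities and stationary probabilities may be arbitrarily small, and other policies may mix arbitrarily slowly.

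### 5.3. The earlier classes

In a gainfree problem, a cycle in a policy has weight product at least 1 and forces spectral radius at least 1. Feasible policies are therefore acyclic and need no anchors. With two nonzeros per column, each strong component of a feasible policy is a vertex or a simple cycle, and one anchor makes it acyclic. With a common discount factor $\gamma$, every policy has $\tau^\pi=\mathbf 1/(1-\gamma)$. These observations give the first three rows of Table 1. The special algorithms for those rows have much smaller exponents than ours.

## 6. Conclusion

Strongly polynomial solvability of Leontief substitution flows persists when the gains are bounded by $2^{n^{O(1)}}$ instead of by 1. Bounded gain confines the near singularity of each strong component of a basis to one vertex. The value at that vertex can be found by a search whose subproblems need only be dominated.

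We have not settled the general problem, since our exponent grows with the number of anchors. For Markov decision problems, Corollary 5.2 narrows what is left. In the instances it does not cover, every optimal policy has a communicating class with many eigenvalues extremely close to 1. An algorithm polynomial in $k$ as well as in $n$ and $\log T$ would settle the general problem, because every feasible policy is $(m,2)$-anchored.
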